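# A Short Proof of the Fine-grained Characterization of PAC Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bressan et al. (2025a) determined which vectors of cost-sensitive error rates can be achieved when learning a multiclass hypothesis class. A target is achievable exactly when the class has finite $J$-cube dimension for every label set $J$ on which random guessing cannot meet the target. Their proof uses one-inclusion hypergraphs, maximum flows, shifting, and a conversion from leave-one-out bounds to high-probability bounds.

We prove the same characterization, in full generality, without these tools. One formula assigns a score to every labeled sample, and at a test point the learner discards the label that would give the lowest score. The analysis needs only the pigeonhole principle and elementary probability. Separate appendices recover the accompanying sample complexity bound, with a correction that is necessary when there are very many objectives.

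**Keywords:** Multiclass learning, multi-objective learning, label elimination, shattered sets

## 1. Introduction

A class that is not PAC learnable may still allow useful predictions. A learner might never tell labels 1 and 2 apart, and yet reliably avoid confusing either of them with label 3. Bressan et al. (2025a) described all such partial guarantees through finitely many combinatorial parameters, the $J$-cube dimensions. This paper gives a short, self-contained proof of their theorem.

We keep the outline of their learner, which first discards labels and then rolls a die chosen according to the labels that remain. The difficult step is *$J$-elimination*: assuming only that the $J$-cube dimension is finite, one must learn to name a label of $J$ that is wrong for the test point. Bressan et al. build a one-inclusion hypergraph, bound its density by shifting, orient it by a maximum flow, and apply a theorem of Aden-Ali et al. (2023).

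We replace this construction by a single minimization. Revealing the labels of a subsample $T$ reduces the number of shattered sets. We charge a fixed factor for each revealed label, and define the *score* of the sample as the best trade-off. An optimal $T$ is small, because there are few shattered sets to begin with. At any position outside $T$, some change of label strictly lowers the score. The rule that discards the lowest-scoring label can therefore make leave-one-out errors only inside $T$.

Counting shattered sets is not our idea. The inequality we use is due to Alon et al. (2022) for two labels and to Gao et al. (2023) in general, and we include its short proof. Hanneke et al. (2026) recently used a counting argument and an online mistake bound for a problem that corresponds to a special case of the theorem with target zero. Our contribution is the score, which gives a leave-one-out bound with no online algorithm or online-to-batch conversion, and the resulting proof for all costs and targets.

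**Organization.** Section 1.1 states the results. Sections 2 and 3 contain the entire proof of the characterization. Section 4 compares it with the original proof, and Section 5 covers related work. The appendices concern sample complexity only.

### 1.1. Main results

Let $\mathcal Y=[k]$ with $k\ge2$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. A *cost* is a function $w:\mathcal Y^2\to[0,1]$ that vanishes on the diagonal. Its arguments are the prediction and the true label, in that order. Fix a vector of costs $\boldsymbol w=(w_1,\dots,w_r)$ and a target $\boldsymbol z\in[0,1]^r$. Vector inequalities are coordinate-wise.

We write $\Delta_J$ for the set of distributions supported on $J\subseteq\mathcal Y$, and extend costs bilinearly to distributions. A sample, or a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, is *realizable* if its labels agree (almost surely) with one member of $\mathcal H$. The loss of a predictor $h$ is $L^{\boldsymbol w}_{\mathcal D}(h)=\mathbb E\,\boldsymbol w(h(x),y)$, where $(x,y)\sim\mathcal D$. As in Bressan et al. (2025a), predictors may be randomized and measurability is taken for granted. The next three definitions are from Bressan et al. (2025a,b).

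**Definition 1 ($(\boldsymbol w,\boldsymbol z)$-learnability)** *The class $\mathcal H$ is $(\boldsymbol w,\boldsymbol z)$-learnable if there are a learner and a function $m(\epsilon,\delta)$ with the following property. For all $\epsilon,\delta\in(0,1)$ and all realizable $\mathcal D$, given $m(\epsilon,\delta)$ independent examples from $\mathcal D$, the learner outputs $h$ satisfying $L^{\boldsymbol w}_{\mathcal D}(h)\le\boldsymbol z+\epsilon\mathbf 1$ with probability at least $1-\delta$. The least possible sample size is denoted by $m^{\boldsymbol w,\boldsymbol z}_{\mathcal H}(\epsilon,\delta)$.*

**Definition 2 ($J$-cube dimension)** *A class $V$ $J$-shatters a finite set $A$ if every map $A\to J$ is the restriction of a member of $V$. The dimension $d_J(V)$ is the supremum of the sizes of such sets.*

In particular, $V$ shatters the empty set if and only if $V\neq\emptyset$.

**Definition 3 ($J$-dice attainability)** *The region $D_J(\boldsymbol w)$ consists of all $\boldsymbol z\in[0,1]^r$ such that for every $\boldsymbol q\in\Delta_J$ some $\boldsymbol p\in\Delta_{\mathcal Y}$ satisfies $\boldsymbol w(\boldsymbol p,\boldsymbol q)\le\boldsymbol z$.*

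Let $\mathcal J=\{J\subseteq\mathcal Y:\boldsymbol z\notin D_J(\boldsymbol w)\}$ and $d_\Sigma=\sum_{J\in\mathcal J}d_J(\mathcal H)$. Every member of $\mathcal J$ has at least two labels, because correct predictions cost nothing. Our main result is a new proof of the following theorem.

**Theorem 4 (Characterization; Bressan et al., 2025a, Theorem 4)** *The class $\mathcal H$ is $(\boldsymbol w,\boldsymbol z)$-learnable if and only if $d_J(\mathcal H)<\infty$ for every $J\in\mathcal J$. Equivalently, the set of targets $\boldsymbol z$ for which $\mathcal H$ is $(\boldsymbol w,\boldsymbol z)$-learnable is*
$$\bigcap_{J\subseteq\mathcal Y\,:\,d_J(\mathcal H)=\infty}D_J(\boldsymbol w).$$

Bressan et al. (2025a, Theorem 5) also state the sample complexity bound
$$\mathcal O\left(\frac{|\mathcal J|\big(\max_{J\in\mathcal J}d_J(\mathcal H)+\log(|\mathcal J|/\delta)\big)}{\epsilon}+\frac{k+\log(1/\delta)}{\epsilon^2}\right),\tag{1}$$
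together with the classical lower bound for the 0-1 cost, which we do not revisit. Appendix A proves the following bound, which implies (1) whenever $r\le 2^{\mathcal O(k)}$.

**Theorem 5 (Sample complexity)** *Let $\kappa=\min\{\ln r,\,k^2\}$. If $d_\Sigma<\infty$, then, with an absolute implied constant,*
$$m^{\boldsymbol w,\boldsymbol z}_{\mathcal H}(\epsilon,\delta)=\mathcal O\left(\frac{d_\Sigma}{\epsilon}+\frac{\kappa+\ln(2/\delta)}{\epsilon^2}\right).$$

For unrestricted $r$, this has $k^2$ where (1) has $k$. Appendix B shows that the change is necessary.

**Proposition 6** *For every $k\ge3$ there are $\mathcal H,\boldsymbol w,\boldsymbol z$ with $d_\Sigma=0$ and $m^{\boldsymbol w,\boldsymbol z}_{\mathcal H}(\epsilon,\epsilon)=\Omega(k^2/\epsilon^2)$ for all $\epsilon\le2^{-12}$.*

For these classes and $\epsilon=\delta=2^{-k}$, the lower bound is $\Omega(k^24^k)$, while (1) is $\mathcal O(k4^k)$. Thus (1) cannot hold for all $r$ with an absolute constant.

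## 2. PAC Elimination

Fix $J\subseteq\mathcal Y$ with $|J|\ge2$ and $d=d_J(\mathcal H)<\infty$. In this section, "shattered" means $J$-shattered. For a finite set $X\subseteq\mathcal X$ and a class $V\subseteq\mathcal H$, let $s_X(V)$ be the number of subsets of $X$ shattered by $V$.

Consider any sample $S=((x_1,y_1),\dots,(x_n,y_n))$, realizable or not. Put $X=\{x_1,\dots,x_n\}$ and $V_T=\{c\in\mathcal H:c(x_i)=y_i\text{ for all }i\in T\}$. The *score* of $S$ is
$$\Phi(S)=\min_{T\subseteq[n]}\ e^{|T|/(2k)}\,s_X(V_T).\tag{2}$$
It does not depend on the order of $S$. Given a training sample $S$ and a test point $x$, the eliminator appends $x$ with each label of $J$ in turn, and discards the label that gives the lowest score:
$$g^J_S(x)=\operatorname*{arg\,min}_{y\in J}\ \Phi\big(S,(x,y)\big).$$
Ties go to the smallest label. The eliminator errs when it discards the true label. We write $S_{-i}$ for $S$ without its $i$-th example.

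**Theorem 7 (Leave-one-out elimination)** *For every realizable sample $S$ of length $n$, at most $2kd\ln(n+1)$ indices $i$ satisfy $g^J_{S_{-i}}(x_i)=y_i$. Consequently, for every realizable $\mathcal D$,*
$$\mathbb P_{S\sim\mathcal D^{n-1},\,(x,y)\sim\mathcal D}\big[g^J_S(x)=y\big]\le\frac{2kd\ln(n+1)}{n}.$$

The proof uses one counting fact, a weak form of inequality (3) of Gao et al. (2023). Write $V_{x\to y}=\{c\in V:c(x)=y\}$.

**Lemma 8** *For every $V\subseteq\mathcal H$, finite $X\subseteq\mathcal X$ and $x\in X$, some $y\in J$ satisfies $s_X(V_{x\to y})\le\big(1-\frac1{2k}\big)s_X(V)$.*

**Proof** Call a set $A\subseteq X$ shattered by $V$ *fragile* if $V_{x\to y}$ fails to shatter it for some $y\in J$. Since $|J|\ge2$, every shattered set containing $x$ is fragile. If a shattered set $A$ is not fragile, then $x\notin A$ and $V$ shatters $A\cup\{x\}$. So $A\mapsto A\cup\{x\}$ maps the non-fragile sets injectively to fragile ones, and at least $s_X(V)/2$ sets are fragile. By the pigeonhole principle, a single class $V_{x\to y}$ fails to shatter at least $s_X(V)/(2k)$ of them. Being a subclass of $V$, it shatters no new sets. ■

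**Proof of Theorem 7** Let $T$ attain the minimum in (2). Since $S$ is realizable, $V_T$ shatters the empty set. Comparing $T$ with $\emptyset$ therefore gives
$$e^{|T|/(2k)}\le\Phi(S)\le s_X(\mathcal H)\le(n+1)^d,$$
so $|T|\le2kd\ln(n+1)$.

Now let $i\notin T$. Apply Lemma 8 to $V_T$ and $x_i$ to obtain a label $y\in J$, and let $S'$ be $S$ with $y_i$ replaced by $y$. Using $T\cup\{i\}$ in the score of $S'$ gives
$$\Phi(S')\le e^{1/(2k)}\Big(1-\frac1{2k}\Big)\Phi(S)<\Phi(S).$$
Hence $y_i$ is not the lowest-scoring label, that is, $g^J_{S_{-i}}(x_i)\ne y_i$. This proves the first claim. The second follows by taking expectations, since for $S\sim\mathcal D^n$ the $n$ events $g^J_{S_{-i}}(x_i)=y_i$ are equally likely. ■

## 3. Fine-grained PAC Learnability

**Proof of Theorem 4** The two formulations are equivalent by contraposition, so we prove the first.

**Finite dimensions suffice.** Suppose $d_\Sigma<\infty$, and let $\mathcal D$ be realizable. The learner draws $S\sim\mathcal D^{n-1}$ and forms the list of surviving labels,
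$$\mu(x)=\mathcal Y\setminus\{g^J_S(x):J\in\mathcal J\}.\tag{3}$$
This list omits a label of every $J\in\mathcal J$, so $\mu(x)\notin\mathcal J$ for every $x$. Let $\beta=\mathbb P_{(x,y)\sim\mathcal D}[y\notin\mu(x)]$.

Let $\pi$ be the law of the pair $(\mu(x),y)$ under $\mathcal D$. The learner computes its empirical version $\widehat\pi$ on $n$ fresh examples. For $I\subseteq\mathcal Y$, put $a_I=\sum_{y\in I}\widehat\pi(I,y)$. If $a_I>0$, then $I$ is a value of $\mu$, so $I\notin\mathcal J$. Definition 3, applied to the distribution $(\widehat\pi(I,y)/a_I)_{y\in I}$, gives a die $\boldsymbol p_I\in\Delta_{\mathcal Y}$ with
$$\sum_{y\in I}\widehat\pi(I,y)\,\boldsymbol w(\boldsymbol p_I,y)\le a_I\boldsymbol z.$$
If $a_I=0$, any die satisfies this inequality. The learner outputs the predictor $h(x)\sim\boldsymbol p_{\mu(x)}$. Since costs lie in $[0,1]$ and $\sum_Ia_I\le1$,
$$L^{\boldsymbol w}_{\mathcal D}(h)\le\beta\mathbf 1+\sum_{I}\sum_{y\in I}\pi(I,y)\,\boldsymbol w(\boldsymbol p_I,y)\le\boldsymbol z+\big(\beta+\|\pi-\widehat\pi\|_1\big)\mathbf 1.$$

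Given $S$, each of the $k2^k$ entries of $\widehat\pi$ is unbiased and has standard deviation at most $1/\sqrt n$. Together with Theorem 7 and a union bound over $\mathcal J$, this gives
$$\mathbb E\big[\beta+\|\pi-\widehat\pi\|_1\big]\le\frac{2kd_\Sigma\ln(n+1)}{n}+\frac{k2^k}{\sqrt n}.$$
Choose $n$ so that the right-hand side, which does not depend on $\mathcal D$, is at most $\epsilon\delta$. By Markov's inequality, $L^{\boldsymbol w}_{\mathcal D}(h)\le\boldsymbol z+\epsilon\mathbf 1$ with probability at least $1-\delta$.

**Finite dimensions are necessary.** Suppose that $\mathcal H$ has a possibly randomized $(\boldsymbol w,\boldsymbol z)$-learner and that $d_J(\mathcal H)=\infty$. We show that $J\notin\mathcal J$.

Fix $\boldsymbol q\in\Delta_J$ and $\epsilon\in(0,1)$. Let $m=m(\epsilon,\epsilon)$, and take a finite $J$-shattered set $X$ with $|X|>m/\epsilon$. Draw $f:X\to J$ with independent values of law $\boldsymbol q$. For every $f$, the uniform distribution on its graph is realizable. Train the learner on $m$ examples from this distribution, and let $\widehat y$ be its prediction at an independent uniform point $x\in X$. The learner fails with probability at most $\epsilon$, so
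$$\mathbb E\,\boldsymbol w(\widehat y,f(x))\le\boldsymbol z+2\epsilon\mathbf 1.$$

Let $y'=f(x)$ if $x$ is absent from the training sample, and otherwise let $y'$ be a fresh draw from $\boldsymbol q$. Then $y'$ has law $\boldsymbol q$, is independent of $\widehat y$, and differs from $f(x)$ with probability at most $m/|X|<\epsilon$. The law $\boldsymbol p_\epsilon$ of $\widehat y$ therefore satisfies
$$\boldsymbol w(\boldsymbol p_\epsilon,\boldsymbol q)=\mathbb E\,\boldsymbol w(\widehat y,y')\le\boldsymbol z+3\epsilon\mathbf 1.$$
Since $\Delta_{\mathcal Y}$ is compact, the $\boldsymbol p_\epsilon$ have a limit point $\boldsymbol p$ as $\epsilon\to0$, and $\boldsymbol w(\boldsymbol p,\boldsymbol q)\le\boldsymbol z$. As $\boldsymbol q$ was arbitrary, $\boldsymbol z\in D_J(\boldsymbol w)$. ■

## 4. Discussion and Open Problems

**Comparison with the original proof.** For the purpose of Theorem 4, Section 2 replaces all of Appendix A.2 of Bressan et al. (2025a), including the external theorem used there. The list (3) is their construction. The necessity proof is their no-free-lunch argument, shortened by a coupling that treats all objectives at once and does not need Yao's principle.

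**Choosing the dice.** The proof of Theorem 12 of Bressan et al. (2025a) identifies the law of $y$ given $\mu(x)=I$ with its law given $y\in I$, and so estimates only the label marginal. These laws can differ when lists overlap. For example, take two equally likely points with labels $1,2$ and respective lists $\{1,2\},\{2,3\}$. Given the list $\{1,2\}$, the label is always $1$, whereas given $y\in\{1,2\}$ it is uniform. Section 3 avoids this step by estimating the joint law of list and label. The same step is the source of the term $k/\epsilon^2$ in (1).

**Open problems.** The bound in Theorem 7 exceeds the bound $d$ of Lemma 10 below by a factor of order $k\log n$. This does not affect learnability, but it would be interesting to find an equally explicit score with $\mathcal O(d)$ leave-one-out errors. Proposition 6 shows that the $1/\epsilon^2$ term cannot be removed in general, which answers a question of Bressan et al. (2025a). We do not know exactly which pairs $(\boldsymbol w,\boldsymbol z)$ require it.

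## 5. Further Related Work

Pairing $A$ with $A\cup\{x\}$ goes back to Pajor's (1985) form of the Sauer–Shelah lemma. Alon et al. (2022) used the number of shattered sets as a potential for disambiguating partial binary classes. Gao et al. (2023) extended their argument to any finite alphabet, improving a covering lemma of Huang and Ye (2009). Their procedure eliminates one label at each coordinate in turn, and they obtain Lemma 8 with the sharper factor $1-1/|J|$. Hanneke et al. (2024) used a related potential in transductive online learning.

The closest learning result is that of Hanneke et al. (2026) on examples with several correct labels. They derive a PAC learner from a transductive mistake bound, and note that the qualitative realizable statement also follows from Theorem 4 with target zero. The set $T$ in our proof plays a role similar to that of a stable compression set (Bousquet et al., 2020), although our rule also depends on all the unlabeled points.

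Appendix A combines known techniques. It adapts the density induction and orientation method of Haussler et al. (1994), and it uses the backward martingale argument of Aden-Ali et al. (2023). Its dice are chosen by the reduction from approachability (Blackwell, 1956) to regret minimization (Abernethy et al., 2011). See Lee et al. (2022) for logarithmic dependence on the number of objectives in that setting.

## Appendix A. Sample Complexity Upper Bound

### A.1. Sharper elimination

To remove the factor $k\log n$ from Theorem 7, we return to the one-inclusion eliminator of Bressan et al. (2025a). An induction and Hall's theorem take the place of shifting and flows.

Fix $J$ with $\ell=|J|\ge2$. A *line* in $J^n$ is a set of $\ell$ vectors that agree outside one coordinate, called its direction. We regard subsets of $J^n$ as classes on $[n]$.

**Lemma 9** *If $U\subseteq J^n$ $J$-shatters no set of size $d+1$, then $U$ contains at most $d|U|$ lines.*

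**Proof** Write $E(U)$ for the number of lines in $U$, and use induction on $n$. If $n=0$ or $d=0$, there are no lines. Otherwise, for $t\in[\ell]$, let $U_t\subseteq J^{n-1}$ consist of the vectors with at least $t$ extensions in $U$. Then $\sum_t|U_t|=|U|$.

Exactly $|U_\ell|$ lines of $U$ have direction $n$. Every other line has the form $\lambda\times\{y\}$ for a line $\lambda\subseteq J^{n-1}$. If $\lambda\times\{y\}\subseteq U$ for $t$ values of $y$, then $\lambda$ lies in each of $U_1,\dots,U_t$. Hence
$$E(U)\le|U_\ell|+\sum_{t=1}^{\ell}E(U_t).$$
No $U_t$ shatters a set of size $d+1$. Moreover, $U_\ell$ shatters no set of size $d$, because $U_\ell\times J\subseteq U$. By induction, $E(U)\le|U_\ell|+(d-1)|U_\ell|+d\sum_{t<\ell}|U_t|=d|U|$. ■

**Lemma 10** *If $d=d_J(\mathcal H)<\infty$, there is an elimination rule with values in $J$ that ignores the order of the training sample and makes at most $d$ leave-one-out errors on every realizable sample.*

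**Proof** For finite $X\subseteq\mathcal X$, let $U_X=\mathcal H|_X\cap J^X$. By Lemma 9, any family of lines in $U_X$ with union $W$ has at most $d|W|$ members. This is Hall's condition for matching the lines into $d$ copies of each of their vectors. We can therefore fix, for each $X$, an assignment of every line in $U_X$ to one of its vectors, such that no vector receives more than $d$ lines.

The rule ignores training examples with labels outside $J$. Such examples cause no error when held out, so we may assume that all labels lie in $J$. If the test point $x$ occurs in the training sample, the rule discards a label other than its observed one.

Otherwise, let $X$ consist of $x$ and the training points. The training labels determine a line of $J^X$ in direction $x$. If some vector of this line is missing from $U_X$, the rule discards that vector's label at $x$. If none is missing, it discards the label at $x$ of the assigned vector. An error thus requires the line to be assigned to the true labeling of $X$, which happens in at most $d$ directions. ■

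### A.2. Proof of Theorem 5

We use von Neumann's minimax theorem, the Azuma–Hoeffding inequality, and the following standard regret bound. Let $K$ be the convex hull of $r$ matrices in $[-1,1]^{k\times k}$. There is a deterministic algorithm that, for any sequence of $n$ distributions $C_t$ on $\mathcal Y^2$, chooses $v_t\in K$ before seeing $C_t$ and ensures
$$\max_{u\in K}\sum_t\langle u-v_t,C_t\rangle=\mathcal O(\sqrt{n\kappa}).\tag{4}$$
Exponential weights gives $\mathcal O(\sqrt{n\ln r})$ (Freund and Schapire, 1997). Projected gradient ascent gives $\mathcal O(k\sqrt n)$ (Zinkevich, 2003), since $K$ has Euclidean diameter at most $2k$ and $\|C_t\|_2\le1$.

**The learner.** Let $u_i=w_i-z_i$ entrywise, and let $K$ be the convex hull of $u_1,\dots,u_r$. If $v\in K$ and $I\notin\mathcal J$, then for every $\boldsymbol q\in\Delta_I$ some $\boldsymbol p$ has $v(\boldsymbol p,\boldsymbol q)\le0$. By the minimax theorem, a single die $\boldsymbol p_{v,I}$ satisfies $v(\boldsymbol p_{v,I},y)\le0$ for all $y\in I$. For $I=\emptyset$, take any die.

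Draw $2n$ examples. For $t=n+1,\dots,2n$, form the list $\mu_t$ as in (3), using the rules of Lemma 10 trained on the first $t-1$ examples. Obtain $v_t$ from the algorithm in (4), and set $h_t(x)\sim\boldsymbol p_{v_t,\mu_t(x)}$. Then give that algorithm the law $C_t$ of $(h_t(x_t),y_t)$, where only the die is random. The output $h$ is the uniform mixture of the $h_t$. All sums below run over these $n$ rounds.

**Missed labels.** Let $M_t$ be the indicator of $y_t\notin\mu_t(x_t)$. The choice of dice gives $\langle v_t,C_t\rangle\le M_t$.

Condition on the multiset of the first $t$ examples and on all later examples. This determines every $M_s$ with $s>t$, and leaves the $t$-th example uniform in that multiset. By Lemma 10, the conditional mean of $M_t$ is at most $d_\Sigma/n$. Applying this for $t=n+1,\dots,2n$ in turn gives
$$\mathbb E\,2^{\sum_tM_t}\le(1+d_\Sigma/n)^n\le e^{d_\Sigma}.$$
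By Markov's inequality, $\sum_tM_t=\mathcal O(d_\Sigma+\ln(2/\delta))$ with probability at least $1-\delta/2$.

**Generalization.** Let $\overline C_t$ be the conditional mean of $C_t$ given the first $t-1$ examples. Then $\langle u_i,\overline C_t\rangle=L^{w_i}_{\mathcal D}(h_t)-z_i$. For fixed $u\in[-1,1]^{k\times k}$, the terms $\langle u,\overline C_t-C_t\rangle$ are martingale differences bounded by $2$ in absolute value.

Apply the Azuma–Hoeffding inequality with a union bound, either over the $r$ matrices $u_i$ or over the $2^{k^2}$ sign matrices, whose convex hull contains $K$. With probability at least $1-\delta/2$,
$$\max_i\sum_t\langle u_i,\overline C_t-C_t\rangle=\mathcal O\Big(\sqrt{n(\kappa+\ln(2/\delta))}\Big).$$
Combining the two events with (4), we have with probability at least $1-\delta$, for all $i$,
$$L^{w_i}_{\mathcal D}(h)-z_i=\frac1n\sum_t\langle u_i,\overline C_t\rangle\le\mathcal O\left(\frac{d_\Sigma+\ln(2/\delta)}n+\sqrt{\frac{\kappa+\ln(2/\delta)}n}\right).$$
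This is at most $\epsilon$ for $n$ of the stated order. ■

## Appendix B. Sample Complexity Lower Bound

**Proof of Proposition 6** Let $P$ be the set of the $N=\binom k2$ pairs of labels. Take $\mathcal X=P\times\mathbb N$, and let $\mathcal H$ consist of all $c$ such that $c(b,a)\in b$ for every $(b,a)\in\mathcal X$. For each tournament $\Theta$ on $\mathcal Y$, include the cost $w_\Theta(i,j)=\mathbb I\{(i,j)\in\Theta\}$ with target $1/4$.

If $\boldsymbol q$ is supported on a pair $\{i,j\}$, then $w_\Theta(\boldsymbol q,\boldsymbol q)=q_iq_j\le1/4$. So every $J\in\mathcal J$ has at least three labels. Each point admits only two labels, and hence $d_\Sigma=0$.

**A random problem.** Put $\gamma=96\epsilon\le1/36$. Suppose that some learner succeeds with parameters $(\epsilon,\epsilon)$ using $m\le N/(20\gamma^2)$ examples. Choose an integer $n>m/\epsilon$.

Independently for each pair $b=\{i<j\}$, draw $\theta_b$ uniformly from $\{\frac12-\gamma,\frac12+\gamma\}$. Label each point of the block $\{b\}\times[n]$ independently, by $i$ with probability $\theta_b$ and by $j$ otherwise. Let $\mathcal D$ be uniform on these $Nn$ labeled points, and let $h$ be the learner's output. For $x$ uniform in block $b$, define
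$$p_b=\mathbb P[h(x)=i]+\tfrac12\,\mathbb P[h(x)\notin b].$$

**The learner cannot estimate $\theta_b$.** Fix the parameters of the other blocks. In expectation, the sample contains at most $m/N$ distinct points of block $b$. The Kullback–Leibler divergence between its laws under the two values of $\theta_b$ is therefore at most
$$\frac mN\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{10\gamma^2m}{N}\le\frac12.$$
By Pinsker's inequality, the total variation distance between these laws is at most $1/2$. The distances from $p_b$ to the two values of $\theta_b$ sum to at least $2\gamma$, so
$$\mathbb E|p_b-\theta_b|\ge\gamma/2.\tag{5}$$

**Estimation error forces loss.** For $b=\{i<j\}$, let $\tau_b=1$ if $p_b\ge\theta_b$, and $\tau_b=-1$ otherwise. Define a cost $u$ by $u(i,j)=\frac12+\frac{\tau_b}6$ and $u(j,i)=\frac12-\frac{\tau_b}6$. This is a convex combination of the costs of a tournament and its reverse. Thus $L^u_{\mathcal D}(h)\le\max_\Theta L^{w_\Theta}_{\mathcal D}(h)$, and $\mathbb E\,L^u_{\mathcal D}(h)\le\frac14+2\epsilon$.

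Let $R$ be the $u$-loss of $h$ when each test label is drawn afresh using the parameter of its block. Given the parameters, the sample and $h$, the cost $u$ is fixed and the unseen labels retain their original laws. The seen points have mass at most $\epsilon$. Hence $\mathbb E R\le\frac14+3\epsilon$.

On block $b$, a prediction outside $b$ costs at least $\frac13$, while a fair coin on $b$ has expected cost at most $\frac12(\frac12+\gamma)\le\frac13$. Replacing the former by the latter shows that the fresh-label loss on this block is at least
$$\begin{aligned}
u(i,j)\,p_b(1-\theta_b)+u(j,i)\,(1-p_b)\theta_b
&=\tfrac14-(p_b-\tfrac12)(\theta_b-\tfrac12)+\tfrac16|p_b-\theta_b|\\
&\ge\tfrac14-\gamma^2+(\tfrac16-\gamma)|p_b-\theta_b|.
\end{aligned}$$
Averaging over the blocks and using (5) gives
$$\mathbb E R\ge\frac14+\frac\gamma{12}-\frac{3\gamma^2}2\ge\frac14+\frac\gamma{24}=\frac14+4\epsilon,$$
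a contradiction. Therefore $m^{\boldsymbol w,\boldsymbol z}_{\mathcal H}(\epsilon,\epsilon)>N/(20\gamma^2)=\Omega(k^2/\epsilon^2)$. ■
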